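\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Violated Constraints in Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity region of an $M$-user Gaussian multiple-access channel has $2^M-1$ capacity constraints, yet a rate vector very close to the region violates at most $M$ of them. We ask how this number grows with the distance. For arbitrary powers and every $\delta>0$, we determine, up to a polynomial factor, how many constraints can be violated when none is exceeded by more than $\delta$. The answer is the number of solutions of an explicit knapsack inequality. For $\delta\le1/4$, it is polynomial exactly when only $O(\log M)$ users fit into a fraction $\sqrt\delta$ of the received power. We deduce a maximum-entropy formula for its exponent, and the stepsize threshold up to which approximate projection is polynomial in every order. For equal powers we find the exact leading term, which is $3M/\pi^2$ times the number of partitions of $\lfloor2\delta M^2\rfloor$.
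\end{abstract}

\section{Introduction}
Iterative rate allocation methods for multiple-access channels produce rate vectors slightly outside the capacity region, which is a polymatroid with exponentially many constraints \cite{TH}. ParandehGheibi, Eryilmaz, Ozdaglar and M\'edard \cite{PEOM,PEOM2} restore feasibility by \emph{approximate projection}, that is, by projecting on one violated constraint after another. They bound the cost of this operation as follows. Let $P_1\le\dots\le P_M$ be the powers, and let $T$ be the total received power including noise. If no constraint is exceeded by more than
\begin{equation}\label{d0}
\delta_0=\frac14\log\Big[1+\frac{P_1P_2}{(T-P_1-P_2)\,T}\Big],
\end{equation}
then the violated constraints form a chain, so there are at most $M$ of them.

This paper studies the range between that bound and the trivial bound $2^M-1$. Let $V(\delta)$ be the largest number of constraints violated by a vector that exceeds none by more than $\delta$. How does $V(\delta)$ depend on $\delta$ and on the powers?

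We obtain the following answers.

Our main result, Theorem \ref{main}, shows that $V(\delta)$ equals a knapsack count up to a polynomial factor, for every channel and every $\delta$. To describe its consequences, let $m$ be the largest number of users whose powers sum to at most $T\sqrt\delta$. For $\delta\le1/4$ we get
\[
2^{m-2}\le V(\delta)\le M e^{15(m+1)},
\]
and we identify $\log V(\delta)$ up to a factor $1+o(1)$ when $\delta\to0$ and $V$ is superpolynomial (Theorem \ref{exponent}). For equal powers at any fixed signal-to-noise ratio, we prove
\[
V(\delta)\sim\frac{3}{\pi^2}\,M\,p(\lfloor t\rfloor),\qquad t=2\delta M^2,
\]
when $t\to\infty$ and $t=o(M^{2/3})$, where $p$ is the partition function (Theorem \ref{equal}). Finally, $V(\delta)$ is exactly the worst-case length of an approximate projection. We find the stepsize threshold up to which this length stays polynomial (Theorem \ref{step}).

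Apart from \cite{PEOM,PEOM2}, the closest work we know of is by Fomin and Pilipczuk \cite{FP}. They encode the cuts of a transitive tournament on $N$ vertices by integer partitions, and show that $O(Ne^{\pi\sqrt{2k/3}})$ of them have at most $k$ arcs. For tournaments of cutwidth at most $k$ they obtain $N2^{O(\sqrt{k\log k})}$. In our terms, these are upper bounds at particular rate vectors, for equal powers and vanishing signal-to-noise ratio. We use their encoding for the lower bound in Theorem \ref{equal}. The exactly tight constraints, that is, the faces of multiple-access regions, are studied in \cite{MR}. We also borrow the stacking picture of rate splitting \cite{RU}, Dyer's device of deleting the heaviest item of a knapsack solution \cite{Dyer}, the maximum-entropy approach to counting \cite{BH}, and the Hubbard--Stratonovich transformation \cite{Hub}.

Section II sets up the model. Section III counts the violated constraints, and Section IV applies the count to approximate projection. Section V concludes. The proof for equal powers is in the Appendix.

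As for notation, $[k]=\{1,\dots,k\}$, $x(S)=\sum_{i\in S}x_i$, and $x_+=\max\{x,0\}$. The symbol $\triangle$ denotes symmetric difference. Logarithms are natural, and $H$ is the binary entropy function.

\section{System Model}
There are $M\ge3$ users with received powers $0<P_1\le\dots\le P_M$, and the noise variance is $N_0>0$. Put $Q_i=P_1+\dots+P_i$, $Q_0=0$ and $T=N_0+Q_M$. The capacity region is
\[
C_g=\{R\in\mathbb R_+^M: R(S)\le f(S)\ \text{for all }S\subseteq[M]\},\qquad
f(S)=\frac12\log\Big(1+\frac{P(S)}{N_0}\Big).
\]
The function $f$ is submodular.

\begin{definition}
For $\delta>0$, the \emph{expansion} $\mathcal E_\delta$ is the set of $R\in\mathbb R^M$ with $R(S)\le f(S)+\delta$ for all $S$. Define
\[
V(\delta)=\max_{R\in\mathcal E_\delta}\#\{S:R(S)>f(S)\},\qquad
m=m(\delta)=\max\{i:0\le i\le M,\ Q_i\le T\sqrt\delta\}.
\]
\end{definition}

Only capacity constraints are counted. Our lower bounds use nonnegative vectors, so all results remain valid if $\mathcal E_\delta$ is restricted to $\mathbb R_+^M$.

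The \emph{dominant face} is $\mathcal B=\{b\in C_g:b([M])=f([M])\}$. The \emph{slack} of $S$ at $b\in\mathcal B$ is $s_b(S)=f(S)-b(S)\ge0$. Let $J=[N_0,T]$ and $r(u)=1/(2u)$, so that $f(S)=\int_{N_0}^{N_0+P(S)}r$. A \emph{stack} is a tiling of $J$ by intervals $I_1,\dots,I_M$, in any order, where $I_i$ has length $P_i$. Its rate vector $v_i=\int_{I_i}r$ is achieved by successive cancellation from the top. We write $I(S)=\bigcup_{i\in S}I_i$.

We use three classical facts. The first two are Edmonds' greedy and min-max theorems \cite{Ed,Fuj}, and the third is the weak majorization inequality \cite[Ch.~3]{MOA}.
\begin{itemize}
\item[(F1)] $\mathcal B$ is the convex hull of the rate vectors of the stacks.
\item[(F2)] For every $R\in\mathbb R^M$, $\ \max_S\,(R(S)-f(S))=\min_{b\in\mathcal B}\sum_i(R_i-b_i)_+$.
\item[(F3)] Let $w_1\le\dots\le w_N$, and suppose $a(S)\ge w_1+\dots+w_{|S|}$ for all $S\subseteq[N]$. Then $\Psi(a)\le\Psi(w)$ for every symmetric, convex, coordinatewise nonincreasing $\Psi:\mathbb R^N\to\mathbb R$.
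\end{itemize}

\section{Counting the Violated Constraints}
We first pass from violated constraints outside the region to nearly tight constraints on its dominant face.

\begin{lemma}\label{slack}
For every $v\in\mathcal B$ and $j\in[M]$,
\[
\#\{S\ni j:s_v(S)<\delta\}\ \le\ V(\delta)\ \le\ \max_{b\in\mathcal B}\#\{S:s_b(S)<\delta\}.
\]
\end{lemma}
\begin{IEEEproof}
Adding $\delta$ to $v_j$ gives a point of $\mathcal E_\delta$ that violates every set counted on the left. Conversely, for $R\in\mathcal E_\delta$, (F2) gives $b\in\mathcal B$ with $\sum_i(R_i-b_i)_+\le\delta$. If $R$ violates $S$, then $s_b(S)<R(S)-b(S)\le\delta$.
\end{IEEEproof}

For a level $\mu\in J$, define
\[
d_\mu(u)=|r(u)-r(\mu)|=\frac{|u-\mu|}{2u\mu},\qquad u\in J.
\]
The next lemma says that a set has small slack when it nearly coincides with the part of the stack below some level.

\begin{lemma}\label{level}
If $v$ is the rate vector of a stack, then
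\[
s_v(S)=\min_{\mu\in J}\int_{[N_0,\mu]\,\triangle\, I(S)}d_\mu .
\]
\end{lemma}
\begin{IEEEproof}
Since $r$ is decreasing, the integral equals
\[
\int_{N_0}^{\mu}(r-r(\mu))-\int_{I(S)}(r-r(\mu))
=\Big[\int_{N_0}^\mu r+r(\mu)\big(N_0+P(S)-\mu\big)\Big]-v(S).
\]
The bracket is the tangent at $\mu$ to the concave function $x\mapsto\int_{N_0}^xr$, evaluated at $N_0+P(S)$. It is at least $f(S)$, with equality for $\mu=N_0+P(S)$.
\end{IEEEproof}

The function $d_\mu$ is continuous, and increases strictly as $u$ moves away from $\mu$ in either direction. Hence for each $q\in[0,Q_M]$ it has a unique nonempty sublevel set $J_\mu(q)\subseteq J$ of length $q$. These sets are nested intervals containing $\mu$. Let $\ell_\mu(q)$ be the maximum of $d_\mu$ on $J_\mu(q)$, so that $\ell_\mu$ is the increasing rearrangement of $d_\mu$. In particular,
\begin{equation}\label{bath}
\int_A d_\mu\ \ge\ \int_{J_\mu(q)}d_\mu=\int_0^q\ell_\mu\qquad\text{for every }A\subseteq J\text{ of measure at least }q.
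\end{equation}

\begin{definition}
The \emph{weights} at level $\mu$ and the \emph{knapsack count} are
\[
w_i^\mu=\int_{Q_{i-1}}^{Q_i}\ell_\mu(q)\,dq,\qquad
K(\delta)=\max_{\mu\in J}\#\{D\subseteq[M]:w^\mu(D)<\delta\}.
\]
We also put $\hat w_i=(Q_i^2-Q_{i-1}^2)/(8T^2)$.
\end{definition}

Both $P_i$ and $\ell_\mu$ are nondecreasing, so $w_1^\mu\le\dots\le w_M^\mu$. The numbers $\hat w_i$ approximate the weights in the following sense.

\begin{lemma}\label{weights}
\begin{itemize}
\item[(a)] $w_i^\mu\ge\hat w_i$ for all $i$ and $\mu$.
\item[(b)] If $\mu=T-Q_k/2$, then $w_i^\mu\le(1-Q_k/T)^{-2}\hat w_i$ for $i\le k$.
\item[(c)] If $i>m$, then $\displaystyle \hat w_i\ge\frac{\sqrt\delta}{8(m+1)}\cdot\frac{Q_i}{T}\ge\frac{i\,\delta}{8(m+1)^2}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The interval $J_\mu(q)$ has a point at distance at least $q/2$ from $\mu$. Thus $\ell_\mu(q)\ge q/(4T^2)$, which gives (a).

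For (b), let $q\le Q_k$. The interval of length $q$ centered at $\mu$ lies in $[T-Q_k,T]\subseteq J$, and $d_\mu\le q/(4(T-Q_k)^2)$ on it. The same bound therefore holds for $\ell_\mu(q)$.

For (c), use $\hat w_i\ge P_iQ_i/(8T^2)$ and $P_i\ge Q_i/i\ge Q_{m+1}/(m+1)>T\sqrt\delta/(m+1)$.
\end{IEEEproof}

We can now prove the main result. Its proof also exhibits a nearly extremal configuration: the weakest users are stacked next to a common level, and the powers increase outwards on both sides.

\begin{theorem}\label{main}
For all powers, all $N_0$ and all $\delta>0$,
\[
\tfrac14K(\delta)\ \le\ V(\delta)\ \le\ 4M(n+1)^2K(\delta),\qquad n=\min\{M,\,16(m+1)^2\}.
\]
\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} Let $\mu$ attain $K(\delta)$. Starting from the one-point block $\{\mu\}$, we attach users $i=1,\dots,M-2$ in turn to one end of the block, keeping user $i$ inside $J_\mu(Q_{i+1})$. To see that this is possible, note that the current block has length $Q_{i-1}$ and lies in $J_\mu(Q_i)$. Its complement in $J_\mu(Q_{i+1})$ consists of at most two intervals adjacent to it, of total length $P_i+P_{i+1}\ge2P_i$. One of them has room for user $i$. The resulting intervals satisfy
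\begin{equation}\label{shift}
\int_{I_i}d_\mu\le P_i\,\ell_\mu(Q_{i+1})\le w^\mu_{i+2}.
\end{equation}

Translate the block, together with the level $\mu$, upwards until the block ends at $T$. By the formula for $d_\mu$, this does not increase the integrals on the left of (\ref{shift}). Place users $M-1$ and $M$ underneath to complete a stack, with rate vector $v$. The translated level is interior to no user's interval. Let $L$ be the set of users below it. For $D\subseteq[M-2]$, the set $L\triangle D$ contains user $M$, and Lemma \ref{level} gives
\[
s_v(L\triangle D)\le\sum_{i\in D}w^\mu_{i+2}.
\]
At least a quarter of the knapsack solutions avoid items 1 and 2, since deleting these items preserves feasibility. So the right side is below $\delta$ for at least $K(\delta)/4$ sets $D$, and Lemma \ref{slack} applies.

\emph{Upper bound.} Let $\psi(s)=(n+1-ns/\delta)_+$. This function is convex and nonincreasing, and $\psi(s)\ge1$ for $s\le\delta$. The sum $\sum_S\psi(s_b(S))$ is convex in $b$. By Lemma \ref{slack} and (F1), some stack with rate vector $v$ satisfies
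\begin{equation}\label{u1}
V(\delta)\le\sum_S\psi(s_v(S)).
\end{equation}
For this stack put $a_i^\mu=\int_{I_i}d_\mu$. Define $\Psi(a)=\sum_{D\subseteq[M]}\psi(a(D))$, which is symmetric, convex and nonincreasing.

Given $S$, take a minimizing $\mu$ in Lemma \ref{level} and a user $j$ with $\mu\in I_j$. Let $L_j$ be the set of users below $j$, and let $D=(S\triangle L_j)\setminus\{j\}$. Then $s_v(S)\ge a^\mu(D)$. As $\mu$ ranges over $I_j$, the difference $r(u)-r(\mu)$ does not change sign on any other interval $I_i$. Hence $a^\mu(D)$ is an affine function of $r(\mu)$, and $s_v(S)\ge a^\nu(D)$ for one of the two endpoints $\nu$ of $I_j$. Each pair $(j,D)$ comes from at most two sets $S$. Therefore
\begin{equation}\label{u2}
\sum_S\psi(s_v(S))\le2\sum_{j=1}^M\ \sum_{\nu\in\partial I_j}\Psi(a^\nu).
\end{equation}

Any $k$ users occupy length at least $Q_k$. By (\ref{bath}), any $k$ entries of $a^\nu$ sum to at least $w_1^\nu+\dots+w_k^\nu$. Thus (F3) gives $\Psi(a^\nu)\le\Psi(w^\nu)$.

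A set $D$ contributes to $\Psi(w^\nu)$ only if $w^\nu(D)<(1+1/n)\delta\le2\delta$. By Lemma \ref{weights}(a) and (c), such a set lies in $[n]$. If it is nonempty, deleting its heaviest item leaves weight at most $(1-1/n)w^\nu(D)<\delta$. So at most $(n+1)K(\delta)$ sets contribute, and each contributes at most $n+1$. Hence $\Psi(w^\nu)\le(n+1)^2K(\delta)$, and the bound follows from (\ref{u1}) and (\ref{u2}).
\end{IEEEproof}

The factor $M$ in the upper bound is needed: for small $\delta$ we have $K=1$, $m=0$ and $V=M$. If $n$ is replaced by $M$, the proof uses only that $r$ is positive, continuous, strictly decreasing and convex. In that form the theorem holds for every rank function $\int_{N_0}^{N_0+P(S)}r$ with such an $r$.

We next evaluate the knapsack count. Define
\[
\Phi(\delta)=\max\Big\{\sum_{i=1}^MH(x_i)\ :\ x\in[0,1]^M,\ \ \sum_{i=1}^M x_i\,(Q_i^2-Q_{i-1}^2)\le8T^2\delta\Big\}.
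\]

\begin{theorem}\label{exponent}
\begin{itemize}
\item[(i)] If $\delta\le1/4$, then $2^{m-2}\le V(\delta)\le Me^{15(m+1)}$.
\item[(ii)] Along any sequence of channels and values of $\delta$ with $\delta\to0$ and $m/\log M\to\infty$,
\[
\log V(\delta)=(1+o(1))\,\Phi(\delta).
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
We first show that, for $\delta\le1/4$,
\begin{equation}\label{chain}
m\log2\le\log K\le\Phi\le7(m+1).
\end{equation}
Since $Q_m\le T/2$, Lemma \ref{weights}(b) with $k=m$ gives $w^\mu([m])\le Q_m^2/(2T^2)<\delta$. This proves the first inequality. For the second, choose a knapsack solution uniformly at random, and let $x_i$ be the probability that it contains $i$. By Lemma \ref{weights}(a), $x$ is feasible for $\Phi$. By subadditivity of entropy, $\log K\le\sum_iH(x_i)$. For the third, we use
\begin{equation}\label{gibbs}
H(x)\le\xi x+\log(1+e^{-\xi})\le\xi x+e^{-\xi}.
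\end{equation}
Taking $\xi=3(m+1)\hat w_i/\delta$ for each $i>m$ and applying Lemma \ref{weights}(c), we get $\Phi\le m\log2+3(m+1)+\frac83(m+1)\le7(m+1)$.

Part (i) follows from (\ref{chain}) and Theorem \ref{main}, because $4(n+1)^2\le1156(m+1)^4\le e^{8(m+1)}$.

In part (ii), (\ref{chain}) gives $\log M=o(\Phi)$ and $m+1=O(\Phi)$. By Theorem \ref{main}, it remains to prove $\log K\ge(1-o(1))\Phi$. Fix $\epsilon\in(0,1/2)$ and an optimal $x$, which satisfies $x_i\le1/2$. Let $k$ be the largest index with $Q_k\le\epsilon T$. Eventually $k\ge m$. Averaging the two bounds in Lemma \ref{weights}(c) then gives
\[
\frac{16(m+1)\hat w_i}{\delta}\ge\frac{\epsilon}{\sqrt\delta}+\frac{i}{m+1},\qquad i>k.
\]
Apply (\ref{gibbs}) with $\xi$ equal to $\epsilon$ times the left side. For small $\delta$,
\[
\sum_{i>k}H(x_i)\le16\epsilon(m+1)+\frac{m+1}{\epsilon}e^{-\epsilon^2/\sqrt\delta}\le17\epsilon(m+1).
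\]
The indices with $x_i<1/M$ contribute at most $\log(eM)$ to $\Phi$.

Form a random set $D$ by including each $i\le k$ with $x_i\ge1/M$ independently, with probability $q_i=(1-\epsilon)^3x_i\in[1/(8M),1/2]$. By concavity of $H$, its entropy $h$ eventually satisfies $(1-O(\epsilon))\Phi\le h\le\Phi$. The self-information $-\log\Pr(D)$ has mean $h$ and variance
\[
\sum_iq_i(1-q_i)\log^2\frac{1-q_i}{q_i}\le h\log(8M)=o(\Phi^2).
\]
So it is at least $h-\epsilon\Phi$ with probability $1-o(1)$. For $\mu=T-Q_k/2$, Lemma \ref{weights}(b) bounds the mean of $w^\mu(D)$ by $(1-\epsilon)\delta$. By Markov's inequality, $w^\mu(D)<\delta$ with probability at least $\epsilon$. Hence the knapsack solutions of probability at most $e^{-h+\epsilon\Phi}$ eventually have total probability at least $\epsilon/2$. This gives $K\ge(\epsilon/2)e^{h-\epsilon\Phi}$, and we let $\epsilon\to0$.
\end{IEEEproof}

The growth of $V$ thus depends strongly on the power profile. For equal powers, $\hat w_i$ is proportional to $2i-1$, so the knapsack with weights $\hat w$ counts partitions into distinct odd parts. For $P_i=iP_1$, the weight $\hat w_i$ is proportional to $i^3$, so it counts partitions into distinct cubes. With $N_0=P_1$, the exponent in (ii) has order $M\delta^{1/2}$ in the first case and $M\delta^{1/4}$ in the second.

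For equal powers, the polynomial gap in Theorem \ref{main} can be closed. Let $p(j)$ be the number of partitions of the integer $j$.

\begin{theorem}\label{equal}
Let all powers equal $P$, with $P/N_0$ fixed. Suppose that $M\to\infty$, and that $t=2\delta M^2$ satisfies $t\to\infty$ and $t=o(M^{2/3})$. Then
\[
V(\delta)\sim\frac{3}{\pi^2}\,M\,p(\lfloor t\rfloor)\sim\frac{\sqrt3\,M}{4\pi^2t}\,e^{\pi\sqrt{2t/3}}.
\]
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Complexity of Approximate Projection}
An approximate projection \cite{PEOM} repeats the following step until all capacity constraints hold. It selects a set $S$ whose current excess $e(S)=R(S)-f(S)$ is positive, and subtracts $e(S)/|S|$ from $R_i$ for every $i\in S$. One might expect a step to repair many constraints at once. Whether it does depends on the order.

\begin{proposition}\label{order}
Suppose that $R$ violates exactly $k$ constraints.
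\begin{itemize}
\item[(i)] Every order takes at most $k$ steps, and some order takes exactly $k$. Hence $V(\delta)$ is the length of the longest approximate projection starting in $\mathcal E_\delta$.
\item[(ii)] Always selecting a largest set among those of maximum excess takes at most $M$ steps.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Rates only decrease, so a satisfied constraint stays satisfied, and there are at most $k$ steps. To attain $k$, select a largest set $S$ among those of minimum positive excess. The excess of another violated set $U$ becomes $e(U)-e(S)|S\cap U|/|S|$. This is positive unless $e(U)=e(S)$ and $U\supset S$, which the choice of $S$ excludes. So each step repairs exactly one constraint.

For (ii), let $S$ be the selected set and let $U\not\subseteq S$. Supermodularity of $e$ gives
\[
e(U)\le e(U\cap S)+e(U\cup S)-e(S)<e(U\cap S).
\]
The step lowers $e(U)$ and $e(U\cap S)$ by the same amount. The next selected set is therefore a proper subset of $S$.
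\end{IEEEproof}

Part (ii) is an instance of the monotonicity of submodular minimizers \cite{Top}, and shows that a careful order needs no restriction on the stepsize. The guarantee of \cite{PEOM} holds for every order. We now determine how far such a guarantee extends. Consider a step from $R\in C_g$ to $R+\alpha g$, where $g$ is a subgradient of the utility and $\|g\|\le B$.

\begin{theorem}\label{step}
Let $\delta=\alpha B\sqrt M\le1/4$ and $m=m(\delta)$. After any such step, every approximate projection ends within $Me^{15(m+1)}$ steps. For the utility $B\sum_iR_i/\sqrt M$ and a suitable $R\in C_g$, some approximate projection takes at least $2^{\lfloor m/2\rfloor}$ steps. Consequently, for any family of channels, the worst case is polynomial in $M$ if and only if $m=O(\log M)$.
\end{theorem}
\begin{IEEEproof}
The Cauchy--Schwarz inequality gives $R+\alpha g\in\mathcal E_\delta$. The upper bound follows from Theorem \ref{exponent}(i) and Proposition \ref{order}(i).

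For the lower bound, let $k=\lfloor m/2\rfloor$, so that $Q_k\le Q_m/2\le T\sqrt\delta/2$. Let $R$ be the rate vector of a stack with users $1,\dots,k$ on top. For $D\subseteq[k]$ and $S=[M]\setminus D$, Lemma \ref{level} with $\mu=T$ gives
\[
s_R(S)\le\int_{T-Q_k}^T\frac{T-u}{2uT}\,du\le\frac{Q_k^2}{2T^2}\le\frac\delta8 .
\]
On the other hand, $\alpha g(S)=\delta|S|/M\ge\delta/2$. All $2^k$ of these sets are violated, and Proposition \ref{order}(i) applies.
\end{IEEEproof}

In this range, the threshold is thus $\alpha=Q_k^2/(T^2B\sqrt M)$ with $k$ of order $\log M$. The bound of \cite{PEOM} is $\delta_0/(B\sqrt M)$, and (\ref{d0}) gives $\delta_0\le P_1P_2/T^2$. For $k\ge2$, the ratio of the two is at least $Q_k^2/(P_1P_2)\ge k^2$ on every channel, and it is unbounded as $P_1\to0$.

\section{Conclusion}
We determined, up to a polynomial factor, how many capacity constraints can be violated at a given distance from the capacity region of any Gaussian multiple-access channel. The count is governed by the cumulative powers of the weakest users. It equals the worst-case length of an approximate projection, and it fixes the stepsize threshold for a polynomial guarantee in every order.

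We obtained the exact leading term only for equal powers. Finding it for other power profiles, and extending Theorem \ref{main} to receivers with several antennas, remain open.

\appendices
\section{The Leading Term for Equal Powers}
Put $c=\pi\sqrt{2/3}$ and $G(t)=e^{c\sqrt t}/(2\pi\sqrt{2t})$. Hardy and Ramanujan \cite{HR} proved that $p(j)\sim e^{c\sqrt j}/(4\sqrt3\,j)$. Summing gives $\sum_{j<t}p(j)\sim G(t)$.

Replacing the count by a convex majorant, as in Theorem \ref{main}, is too coarse for a leading term. We instead apply majorization to the Laplace transform at complex arguments.

\begin{lemma}\label{sharp}
Let $N\ge1$, and let $g:2^{[N]}\to[0,\infty)$ satisfy
\[
g(S\cup\{i\})+g(S\cup\{j\})-g(S)-g(S\cup\{i,j\})\ge1
\]
for all $S$ and all distinct $i,j\notin S$. Then $\#\{S:g(S)\le t\}\le(1+o(1))NG(t)$ as $t\to\infty$, uniformly in $N$ and $g$.
\end{lemma}
\begin{IEEEproof}
Lowering $g(\emptyset)$ to $0$ preserves the hypotheses and does not reduce the count. Frank's separation theorem \cite{Frank} states that if a submodular function dominates a supermodular one, and both vanish at $\emptyset$, then some additive function lies between them. Applied to $g(S)+|S|^2/2$ and $|S|^2/2$, it gives $y\in\mathbb R^N$ with
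\[
g(S)\ge y(S)-|S|^2/2\ge0.
\]
We may therefore assume $g(S)=y(S)-|S|^2/2$.

Let $\beta=\pi/\sqrt{6t}$ and $z=\beta(1+\mathrm i\tau)$ with $\tau\in\mathbb R$. The Gaussian integral gives
\begin{equation}\label{HS}
Z(z):=\sum_Se^{-zg(S)}=\sqrt{\frac z{2\pi}}\int_{\mathbb R}e^{-z\mu^2/2}\prod_{j=1}^N\big(1+e^{z(\mu-y_j)}\big)\,d\mu .
\end{equation}
Let $L(x)=\log(1+e^x)$. We have
\[
|1+e^{(1+\mathrm i\tau)x}|^2=(1+e^x)^2\big[1-2L''(x)(1-\cos\tau x)\big].
\]
Since $1-\cos2\tau x\le4(1-\cos\tau x)$, it follows that
\[
\log|1+e^{(1+\mathrm i\tau)x}|\le\chi(x):=L(x)-\frac{L''(x)(1-\cos2\tau x)}{4+6\tau^2}.
\]
The point of this majorant is that it is convex. Indeed, $L'''=L''(1-2L')$ and $L''''=L''(1-6L'')$ are both at most $L''$ in absolute value, so
\[
\chi''\ge L''\Big(1-\frac{2+4|\tau|+4\tau^2}{4+6\tau^2}\Big)=L''\,\frac{2(|\tau|-1)^2}{4+6\tau^2}\ge0 .
\]
The asymptotes of $\chi$ are $0$ at $-\infty$ and $x$ at $+\infty$. Hence $\chi$ is nondecreasing, and the even function $\rho(x)=\chi(x)-x_+$ is nonnegative. The logistic density $L''$ has characteristic function $\pi s/\sinh\pi s$, which gives
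\[
A:=\int_{\mathbb R}\rho=\frac{\pi^2}6-\Lambda(\tau),\qquad
\Lambda(\tau)=\frac{1-2\pi\tau/\sinh2\pi\tau}{4+6\tau^2}\in\big[0,\tfrac14\big].
\]

By (F3) with $w_j=j-\frac12$, followed by Jensen's inequality on each interval $[j-1,j]$,
\[
\sum_j\chi(\beta(\mu-y_j))\le\int_0^N\chi(\beta(\mu-u))\,du
=\frac\beta2\big(\mu^2-\mathrm{dist}(\mu,[0,N])^2\big)+\int_0^N\rho(\beta(\mu-u))\,du .
\]
The last integral is at most $A/\beta$, and at most $A/(2\beta)$ if $\mu\notin[0,N]$. Since $A>1$, (\ref{HS}) yields, uniformly in $\tau$, $N$ and $y$,
\begin{equation}\label{Zb}
|Z(z)|\le\sqrt{\frac{|z|}{2\pi}}\Big(Ne^{A/\beta}+\sqrt{\frac{2\pi}\beta}\,e^{A/(2\beta)}\Big)=(1+o(1))\,N\sqrt{\frac{|z|}{2\pi}}\,e^{A/\beta}.
\end{equation}

Fix $\epsilon>0$. Let $h=\epsilon/\beta$, and let $U_1,U_2$ be independent and uniform on $[0,h]$. By Laplace inversion,
\[
\#\{g\le t\}\le\sum_S\Pr\big(g(S)\le t+U_1+U_2\big)
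=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,z=\beta}Z(z)e^{zt}\Big(\frac{e^{hz}-1}{hz}\Big)^2\frac{dz}z .
\]
Using (\ref{Zb}) and $\beta t+\pi^2/(6\beta)=c\sqrt t$, we bound this by
\[
(1+o(1))\,e^{2\epsilon}\,\frac{N\sqrt\beta\,e^{c\sqrt t}}{(2\pi)^{3/2}}
\int_{\mathbb R}e^{-\Lambda(\tau)/\beta}\min\Big\{1,\frac4{\epsilon^2\tau^2}\Big\}\frac{d\tau}{(1+\tau^2)^{1/4}} .
\]
The function $\Lambda$ is positive away from $0$, and $\Lambda(\tau)=\pi^2\tau^2/6+O(\tau^4)$. By Laplace's method, the range $|\tau|\le1$ contributes $(1+o(1))\sqrt{6\beta/\pi}$ to the integral. For $|\tau|>1$ we have $\Lambda(\tau)\ge1/(11\tau^2)$, so that range contributes at most
\[
\frac8{\epsilon^2}\int_0^\infty e^{-1/(11\beta\tau^2)}\tau^{-5/2}d\tau=O(\epsilon^{-2}\beta^{3/4})=o(\sqrt\beta).
\]
The count is therefore at most $(1+o(1))e^{2\epsilon}NG(t)$, and $\epsilon$ was arbitrary.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{equal}]
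Let $v$ be the rate vector of the stack with users $1,\dots,M$ from bottom to top. Then $f(S)=v([|S|])$. For $1\le k<M$, put
\[
\gamma_k=v_k-v_{k+1}=-\tfrac12\log\big(1-(N_0/P+k)^{-2}\big),\qquad t_k=\delta/\gamma_k .
\]
The sequence $\gamma_k$ is decreasing, and $\sqrt{t_k}=(k+O(1))\sqrt t/M$. Let $\theta=c\sqrt t/M$ and $k_0=M-\lceil Mt^{-1/4}\rceil$. Uniformly for $k_0\le k<M$,
\begin{equation}\label{Gk}
G(t_k)=(1+o(1))\,G(t)\,e^{-\theta(M-k)} .
\end{equation}
Let $\Delta=\lceil2t_{M-1}\rceil=O(t)$. The hypothesis $t=o(M^{2/3})$ gives $\theta\Delta\to0$. We prove $V(\delta)\sim G(t)/\theta$, which is the stated formula.

\emph{Lower bound.} Let $k_0\le q\le M-2\Delta$ and $k=q+\Delta$. To a partition $\lambda_1\ge\lambda_2\ge\cdots$ of size $|\lambda|<t_q$, padded with zeros, associate the set
\[
S=\{i+\lambda_{k+1-i}:1\le i\le k\}.
\]
Distinct pairs $(q,\lambda)$ give distinct sets. Since $|\lambda|<\Delta$, the set $S$ lies in $[M]$ and only indices $i>q$ are moved. Hence $1\in S$ and $s_v(S)\le|\lambda|\gamma_q<\delta$. By Lemma \ref{slack} and (\ref{Gk}),
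\[
V(\delta)\ge(1-o(1))\sum_{q=k_0}^{M-2\Delta}G(t_q)=(1-o(1))\,G(t)/\theta .
\]

\emph{Upper bound.} Fix $b\in\mathcal B$, and relabel the users so that $b_1\ge\dots\ge b_M$. We claim that
\begin{equation}\label{loc}
s_b(S)<\delta\ \text{ and }\ |S|=k\quad\Longrightarrow\quad[k-\Delta]\subseteq S\subseteq[k+\Delta].
\end{equation}
Note that $s_b([k])\le s_b(S)<\delta$. Suppose $j=k+l\in S$ with $l\ge1$. From $s_b(S\setminus\{j\})\ge0$ we get $b_j>v_k-\delta$, and so
\[
0\le s_b([j])=s_b([k])+\sum_{i=k+1}^j(v_i-b_i)<(l+1)\delta-\gamma_{M-1}\frac{l(l+1)}2 .
\]
Thus $l<\Delta$. Similarly, suppose $j=k+1-l\in[M]\setminus S$ with $l\ge1$. From $s_b(S\cup\{j\})\ge0$ we get $b_j<v_{k+1}+\delta$. Then $s_b([j-1])=s_b([k])+\sum_{i=j}^k(b_i-v_i)$ obeys the same bounds, and again $l<\Delta$. This proves (\ref{loc}).

Choose an integer $W$ with $\Delta=o(W)$ and $\theta W\to0$. For each $j\ge0$ with $M-jW>k_0$, consider the sets of slack below $\delta$ whose size lies in $(M-(j+1)W,\,M-jW]$. By (\ref{loc}), they contain $[M-(j+1)W-\Delta]$ and lie in $[k']$, where $k'=\min\{M,M-jW+\Delta\}$. This subcube has dimension at most $W+2\Delta$, and on it the function $s_b/\gamma_{k'-1}$ satisfies the hypotheses of Lemma \ref{sharp}. By (\ref{Gk}), the number of these sets is at most $(1+o(1))WG(t)e^{-\theta jW}$, uniformly in $j$ and $b$. Summing over $j$ gives $(1+o(1))G(t)/\theta$.

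The remaining sets of slack below $\delta$ have size at most $k_0$, and so lie in $[k_0+\Delta]$. Lemma \ref{sharp} bounds their number by $O(MG(t)e^{-ct^{1/4}})=o(G(t)/\theta)$. Lemma \ref{slack} completes the proof.
\end{IEEEproof}

\end{document}
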